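# OPTIMAL WORST-CASE RATES FOR NUCLEAR NORM IMAGE INPAINTING BY SPECTRAL AND ENTRYWISE OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast splitting methods can minimize $\frac1{2\tau}\|P_\Omega X-B\|^2+\|X\|_*$ over $n\times n$ images, where $\tau=0$ stands for an exact data constraint. We consider all methods that start from the data and the mask and alternate between matrix operations (products, inverses, functions of singular values) and entrywise operations, with arbitrary adaptive scalar parameters. Suppose that the missing part of a minimizer has norm at most $R$. For all $\tau\ge0$, $R>0$ and $1\le k\le n/12-2$, the best worst-case error after $k$ rounds is $\min\{R^2/(\tau k^2),\sqrt nR/k\}$, up to absolute constants. An inertial thresholding method attains this rate, and $4n$ rounds of unrestricted work always reach an exact minimizer. We also construct an image with five gray levels and a thin scratch for which, when $\tau\le 1$, these methods need a number of rounds proportional to $n$ to approach the restored pixels.

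**Keywords.** Forward-backward-forward method; Image inpainting; Inertial method; Lower complexity bound; Matrix completion; Nuclear norm.

## 1. Introduction

Image inpainting with the nuclear norm is a standard test for splitting methods in convex minimization; see, e.g., [1, 2, 3]. Let $\Omega$ be the set of observed pixels of an $M\times N$ image. Let $P_\Omega$ set all other pixels to zero, let $P_\Omega^\perp=I-P_\Omega$, and let $B=P_\Omega B$ be the data. The problem is

$$\min_{X\in\mathbb R^{M\times N}}F_\tau(X):=\frac1{2\tau}\|P_\Omega X-B\|^2+\|X\|_*, \tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm. For $\tau=0$, the first term is read as the constraint $P_\Omega X=B$, which gives the matrix completion program of Candès and Recht [4].

For $\tau>0$, we have $\tau F_\tau=f+g$ with $f(X)=\frac12\|P_\Omega X-B\|^2$ and $g=\tau\|\cdot\|_*$. The proximal operator of $\sigma\|\cdot\|_*$ is the singular value thresholding map $\mathrm{SVT}_\sigma$ [5]. The forward-backward method with unit stepsize is the Soft-Impute method of Mazumder, Hastie and Tibshirani [6]:

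$$X_{k+1}=\mathrm{SVT}_\tau(B+P_\Omega^\perp X_k).$$

The inertial step of Beck and Teboulle [7] improves the error bound from $O(1/k)$ to $O(1/k^2)$; see Toh and Yun [8].

In 2023, Kesornprom and Cholamjiak [1] equipped Tseng's method [9] with inertia, relaxation, an adaptive stepsize and a projection onto a convex set $Q$:

$$\begin{aligned}
w_k&=x_k+\theta_k(x_k-x_{k-1}),\\
y_k&=\operatorname{prox}_{\lambda_kg}(w_k-\lambda_k\nabla f(w_k)),\\
x_{k+1}&=P_Q\big((1-\rho_k)w_k+\rho_k[y_k-\lambda_k(\nabla f(y_k)-\nabla f(w_k))]\big).
\end{aligned}\tag{1.2}$$

They studied weak convergence for summable $\theta_k$ and reported better restorations on (1.1) than two earlier schemes. Such comparisons raise a basic question. Can further steps, longer memory or better parameter rules improve the order of convergence for inpainting?

The classical lower bounds [10, 11, 12, 13] do not answer this question. They are free to design the functions or the linear map, whereas in (1.1) the regularizer is fixed and the linear map only deletes pixels. Moreover, the usual proofs show that each iteration reaches one new coordinate, while a single singular value decomposition (SVD) can turn a banded matrix into a dense one.

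Special structure does give faster rates under additional hypotheses. Linear convergence is known under strict complementarity [14], under null space conditions [15], and for incoherent low-rank matrices sampled at random [16]. The hardness results of [17] concern rank constraints. We know of no matching lower bound for the convex problem (1.1).

In this paper, we prove one. Our class of methods alternates between arbitrary matrix algebra and arbitrary entrywise maps, and only the number of alternations, called rounds, is counted. The class contains (1.2), for all parameter rules, when $Q$ is a box with uniform bounds or the whole space. It does not contain methods that use random matrices, pixel adjacency, or direct solves of Newton systems in the pixel variables.

Put $n=\min\{M,N\}$, and let $R$ bound the norm of the missing part of a minimizer. Theorem 3.1 shows that, for $1\le k\le n/12-2$, the optimal worst-case error in this class is of order

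$$\Gamma_k:=\min\Big\{\frac{R^2}{\tau(k+1)^2},\ \frac{\sqrt n\,R}{k+1}\Big\}, \tag{1.3}$$

where the first term is $+\infty$ if $\tau=0$. There is no restriction on $\tau\geq 0$ or $R>0$. For square images, the range of $k$ is also optimal up to a constant factor. Theorem 4.1 gives hard instances with unique solutions and all pixel values in $[0,1]$.

The proof uses an idea from graph isomorphism testing. Our alternation is the walk refinement of Lichter, Ponomarenko and Schweitzer [18]. They proved linear upper and lower bounds on its stabilization time, using chains of matrix algebras and the parity gadgets of Cai, Fürer and Immerman [19] and Fürer [20]. We adapt both arguments. The new step is to realize a ladder of parity gadgets as an inpainting instance whose objective behaves like the difference chain of [11, 13]. The upper bound in (1.3) follows from known acceleration and smoothing arguments [7, 21].

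## 2. Basic Definitions and Lemmas

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_{\rm op}$ for the spectral norm, and $1_\Omega$ for the $0/1$ matrix of $\Omega$. If $X=\sum\sigma_iu_iv_i^T$ is an SVD with all $\sigma_i>0$, we put $\operatorname{sgn}X=\sum u_iv_i^T$. The function $F_\tau$ is proper, lower semicontinuous and coercive, so it has a minimizer.

Let $\mathcal I$ be the disjoint union of the row indices and the column indices. We identify an image $X$ with the $\mathcal I\times\mathcal I$ matrix $\begin{pmatrix}0&X\\0&0\end{pmatrix}$. For a set $\mathcal S$ of $\mathcal I\times\mathcal I$ matrices, define two spaces.

- $\operatorname{alg}(\mathcal S)$ is the smallest subspace that contains $\mathcal S$ and the identity and is closed under products and transposition.
- $\operatorname{ent}(\mathcal S)$ consists of all matrices $\psi(Z_1,\dots,Z_r)$, where $r\geq1$, $Z_i\in\mathcal S$, and $\psi:\mathbb R^r\to\mathbb R$ is any function, applied entrywise.

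By polynomial interpolation, $\operatorname{ent}(\mathcal S)$ is the smallest subspace that contains $\mathcal S$ and the all-ones matrix and is closed under entrywise products.

**Definition 2.1.** Let $\mathcal S_0$ consist of $B$, $1_\Omega$, the identity, and the four $0/1$ matrices marking the blocks of $\mathcal I\times\mathcal I$. Put

$$\mathcal E_0=\operatorname{ent}(\mathcal S_0),\qquad \mathcal E_{k+1}=\operatorname{ent}(\operatorname{alg}(\mathcal E_k)).$$

A *method with $k$ rounds* is any rule that returns, for each instance of (1.1), an image in $\mathcal E_k$.

**Remark 2.1.** For every function $\chi$, the matrix $\sum\chi(\sigma_i)u_iv_i^T$ equals $X\pi(X^TX)$ for some polynomial $\pi$. Hence one round permits any number of soft or hard thresholdings, inverses and matrix products. These may be followed by any number of maskings, clippings and linear combinations. Scalars may depend on the whole instance, so stepsize rules and linesearches cost nothing.

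In particular, if $x_0,x_1\in\mathcal E_0$ and $P_Q$ acts by an entrywise map, then the points $y_k$ and $x_{k+1}$ of (1.2) lie in $\mathcal E_k$. The proximal operator of $f$ is entrywise, so Douglas–Rachford splitting, ADMM, and three-operator splitting with a box constraint [2, 3] also use one round per iteration. Their multistep, inertial and restarted versions are covered as well.

**Lemma 2.1.** *Suppose that $Y^\circ=P_\Omega Y^\circ$ and $B=P_\Omega(X^\circ+\tau Y^\circ)$. Put $F^\circ=\langle Y^\circ,X^\circ\rangle+\frac\tau2\|Y^\circ\|^2$. Then*

$$F_\tau(X^\circ)=F^\circ+\|X^\circ\|_*-\langle Y^\circ,X^\circ\rangle. \tag{2.1}$$

*Moreover, for every $X$ and every $Y$ with $\|Y\|_{\rm op}\le1$,*

$$F_\tau(X)\ge F^\circ+\langle Y-Y^\circ,X^\circ\rangle-\frac\tau2\|Y-Y^\circ\|^2+\langle P_\Omega^\perp Y,X-X^\circ\rangle. \tag{2.2}$$

*Proof.* Equality (2.1) follows by substitution. For (2.2), add the inequalities

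$$\|X\|_*\ge\langle Y,X\rangle,\qquad \frac1{2\tau}\|P_\Omega X-B\|^2\ge\langle P_\Omega Y,B-X\rangle-\frac\tau2\|P_\Omega Y\|^2, \tag{2.3}$$

which also hold for $\tau=0$. Insert the expression for $B$ and complete the square. This gives (2.2) with $\|P_\Omega(Y-Y^\circ)\|$ in place of the larger quantity $\|Y-Y^\circ\|$. □

The next lemma is analogous to the invariant subspace reduction for semidefinite programs in [22].

**Lemma 2.2.** *Let $\mathcal V$ be a subspace of images that contains $B$ and is invariant under $P_\Omega$ and $\operatorname{sgn}$. Then $\mathcal V$ contains a minimizer of $F_\tau$.*

*Proof.* Let $E$ be the orthogonal projection onto $\mathcal V$. Since $P_\Omega$ is self-adjoint, it commutes with $E$. Thus $\|P_\Omega EX-B\|\le\|P_\Omega X-B\|$. Also,

$$\|EX\|_*=\langle\operatorname{sgn}EX,EX\rangle=\langle\operatorname{sgn}EX,X\rangle\le\|X\|_*.$$

Hence $F_\tau(EX)\le F_\tau(X)$ for all $X$. □

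**Lemma 2.3** (cf. [18]). *A strictly increasing chain of unital, transposition-closed algebras of real $\nu\times\nu$ matrices has at most $2\nu-1$ members.*

*Proof.* Complexification gives a strictly increasing chain of unital $*$-algebras. We use their structure theory [23, Chapter III]. Each such algebra $\mathcal A$ is isomorphic to $\bigoplus_i\mathbb C^{n_i\times n_i}$; put $\Phi(\mathcal A)=\sum_i(2n_i-1)$. For a unital inclusion $\mathcal A\subset\mathcal A'\cong\bigoplus_l\mathbb C^{n'_l\times n'_l}$, we have $n'_l=\sum_i\mu_{li}n_i$, where $\mu$ is a nonnegative integer matrix with no zero row or column. Therefore

$$\Phi(\mathcal A')\ge\sum_{l,i}\mu_{li}(2n_i-1)\ge\Phi(\mathcal A).$$

Equality throughout forces $\mu$ to be a permutation matrix, and then $\mathcal A=\mathcal A'$. Since $1\le\Phi\le\Phi(\mathbb C^{\nu\times\nu})=2\nu-1$, the claim follows. □

## 3. Main Results

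Fix $M,N$, $\tau\ge0$ and $R>0$. Call $(\Omega,B)$ *admissible* if $F_\tau$ has a minimizer $X^*$ with $\|P_\Omega^\perp X^*\|\le R$. The optimal worst-case error after $k$ rounds is

$$\operatorname{err}_k=\sup_{(\Omega,B)\text{ admissible}}\ \inf_{X\in\mathcal E_k}\big(F_\tau(X)-\min F_\tau\big),$$

where $X$ ranges over images. We begin with the method that gives the upper bound.

**Algorithm 3.1.** Inertial Soft-Impute with an enlarged threshold

**Initialization:** Choose $k\ge1$ and $\sigma>0$ with $\sigma\ge\tau$. Set $z_{-1}=z_0=0$ and $t_0=0$.

**Iterative Step:** For $i=1,\dots,k$, perform the following steps.

**Step 1.** Extrapolate:
$$t_i=\frac{1+\sqrt{1+4t_{i-1}^2}}2,\qquad w_i=z_{i-1}+\frac{t_{i-1}-1}{t_i}(z_{i-1}-z_{i-2}).$$

**Step 2.** Threshold and keep the missing pixels:
$$X_i=\mathrm{SVT}_\sigma(B+w_i),\qquad z_i=P_\Omega^\perp X_i.$$

**Output:** Return $X_k$ if $\sigma=\tau$, and $B+z_k$ otherwise.

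**Lemma 3.1.** *The output of Algorithm 3.1 lies in $\mathcal E_k$. On an admissible instance, its error is at most $2R^2/(\tau(k+1)^2)$ if $\sigma=\tau>0$. It is at most $4\Gamma_k$ if $\sigma=\max\{\tau,\,2R/(\sqrt n(k+1))\}$.*

*Proof.* The first claim follows from Remark 2.1. Since $(B+w_i-X_i)/\sigma\in\partial\|X_i\|_*$, we have $(w_i-z_i)/\sigma\in\partial F_\sigma(X_i)$. Thus, for any $X'$ and $z'=P_\Omega^\perp X'$,

$$F_\sigma(X_i)-F_\sigma(X')\le\frac1\sigma\langle w_i-z_i,z_i-z'\rangle\le\frac{\|w_i-z'\|^2-\|z_i-z'\|^2}{2\sigma}.$$

Take $X'=(1-1/t_i)X_{i-1}+X^*/t_i$, which is $X^*$ for $i=1$. Put $\Delta_i=F_\sigma(X_i)-F_\sigma(X^*)$, $\Delta_0=0$, and $y_i=t_iz_i-(t_i-1)z_{i-1}-P_\Omega^\perp X^*$. Convexity and $t_i^2-t_i=t_{i-1}^2$ give

$$t_i^2\Delta_i-t_{i-1}^2\Delta_{i-1}\le\frac{\|y_{i-1}\|^2-\|y_i\|^2}{2\sigma}.$$

Sum over $i$ and use $t_k\ge(k+1)/2$ and $F_\sigma(X^*)\le F_\tau(X^*)$. We obtain

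$$F_\sigma(X_k)\le\min F_\tau+\frac{2R^2}{\sigma(k+1)^2}.$$

This proves the bound for $\sigma=\tau$. That bound is at most $2\Gamma_k$ when $\tau\ge2R/(\sqrt n(k+1))$.

If instead $\sigma=2R/(\sqrt n(k+1))>\tau$, then

$$F_\tau(B+z_k)=\|B+z_k\|_*\le\|X_k\|_*+\sqrt n\|B-P_\Omega X_k\|\le F_\sigma(X_k)+\frac{\sigma n}2.$$

The error is therefore at most $2\sqrt nR/(k+1)=4R^2/(\sigma(k+1)^2)\le4\Gamma_k$. □

We next construct subspaces through which information can move only one step per round. Consider the orthonormal basis

$$e=\tfrac12(1,1,1,1)^T,\quad d=\tfrac12(1,1,-1,-1)^T,\quad a=\tfrac12(1,-1,1,-1)^T,\quad b=\tfrac12(1,-1,-1,1)^T$$

of $\mathbb R^4$, and the basis $(1,1)^T/\sqrt2$, $p=(1,-1)^T/\sqrt2$ of $\mathbb R^2$. Up to normalization, each basis is a group under entrywise multiplication. Its identity is the constant vector, and all other elements have order two.

A *ladder* of length $m$ is a partition of $\mathcal I$ into cells, each containing only rows or only columns, of the following kinds:

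- main cells $C_j^+,C_j^-$ of size four, for $1\le j\le m$;
- optional side cells $S_j^+,S_j^-$ of size two, for $1\le j<m$;
- singletons.

Placing the above bases on the cells, and the vector $1$ on each singleton, gives an orthonormal basis of $\mathbb R^{\mathcal I}$. For $T\subset\{1,\dots,m\}$, divide this basis into classes as follows.

(a) The constant vectors of all cells form one class.

(b) For each $j$, the vectors $d$ of $C_j^+$ and $C_j^-$ form a class.

(c) For $0\le j\le m$ and each sign, the vectors $b$ of $C_j^\pm$, $a$ of $C_{j+1}^\pm$ and $p$ of $S_j^\pm$ form a class. Vectors of nonexistent cells are omitted. The two classes with index $j$ are united if $j\in T$ or $j+1\in T$.

Let $\mathcal W(T)$ be the span of all $xy^T$ with $x$ and $y$ in the same class. Let $\mathcal U(T)$ consist of those matrices in $\mathcal W(T)$ whose blocks $C_j^\pm\times C_j^\mp$ lie in $\operatorname{span}\{ee^T,dd^T\}$ for every $j\notin T$. Finally, let $T_k$ be the set of indices in $\{1,\dots,m\}$ at distance at most $k$ from $T$.

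**Lemma 3.2.** *If $B,1_\Omega\in\mathcal U(T)$, then $\mathcal E_k\subset\mathcal U(T_k)$ for all $k\ge0$.*

*Proof.* We first show that $\operatorname{ent}(\mathcal U(T))=\mathcal U(T)$ for every $T$. The space $\mathcal U(T)$ contains the all-ones matrix, by (a). It is the direct sum of its blocks on pairs of cells, and each block is spanned by a set of products $xy^T$ of basis vectors. Entrywise multiplication acts separately on $x$ and $y$. It thus suffices to check that the allowed pairs $(x,y)$ form a subgroup in each block. There are three cases.

- If the two cells coincide, the allowed pairs are exactly the pairs $(x,x)$, since different vectors of a cell lie in different classes.
- If the cells are $C_j^+$ and $C_j^-$, the allowed pairs are all four pairs $(x,x)$ when $j\in T$. They are $(e,e)$ and $(d,d)$ when $j\notin T$.
- Any other two cells meet at most one common class besides (a). The allowed set then consists of the identity and at most one further element, which has order two.

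In every case we obtain a subgroup.

Next, $\mathcal W(T)$ is the algebra of all block diagonal matrices for a partition of an orthonormal basis. Hence $\operatorname{alg}(\mathcal U(T))\subset\mathcal W(T)\subset\mathcal W(T_1)$. If $j\notin T_1$, none of $j-1,j,j+1$ belongs to $T$. The classes in (c) with indices $j-1$ and $j$ are then not united, so the blocks $C_j^\pm\times C_j^\mp$ of $\mathcal W(T)$ lie in $\operatorname{span}\{ee^T,dd^T\}$. Thus $\mathcal W(T)\subset\mathcal U(T_1)$, and

$$\operatorname{ent}(\operatorname{alg}(\mathcal U(T)))\subset\mathcal U(T_1).$$

The identity and the four block indicators belong to $\mathcal U(T)$. Hence $\mathcal E_0\subset\mathcal U(T)$, and induction finishes the proof. □

Both of our constructions use the following notation. The cells $C_j^+$ and $C_j^-$ are, in some order, the rows $4j-3,\dots,4j$ and the columns with the same numbers. We write $e_j,d_j,a_j,b_j$ for the basis vectors on these four indices, extended by zero. The intersection of these rows and columns is the *$j$th tile*.

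The missing pixels are the two diagonal $2\times2$ squares of each of the $m$ tiles. They form a scratch of width two. Writing $J$ for the all-ones image, we have

$$1_\Omega=J-2\sum_{j=1}^m(e_je_j^T+d_jd_j^T)\in\mathcal U(\emptyset). \tag{3.1}$$

Direct calculation gives

$$D_j:=\tfrac12(a_ja_j^T+b_jb_j^T)=P_\Omega^\perp(a_ja_j^T)=P_\Omega^\perp(b_jb_j^T),\qquad\|D_j\|^2=\tfrac12. \tag{3.2}$$

Put $\zeta_j(X)=\langle D_j,X\rangle$. If $B\in\mathcal U(T)$, Lemma 3.2 shows that, for every image $X\in\mathcal E_k$,

$$j\notin T_k\ \Longrightarrow\ X\text{ is constant on the eight missing pixels of tile }j,\text{ and }\zeta_j(X)=0. \tag{3.3}$$

A *family of chains* is a family of disjoint intervals in $\{1,\dots,m\}$, each with at least three elements. For such a family, $T$ denotes the set of endpoints, and $\Lambda$ the set of $j$ for which $j$ and $j+1$ lie in the same chain. Put

$$V_j=b_jb_j^T+a_{j+1}a_{j+1}^T.$$

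At an interior index $j$ of a chain, the tile of $\sum_{i\in\Lambda}V_i$ is $2D_j$, which is entirely hidden by the mask. At an endpoint it is $a_ja_j^T$ or $b_jb_j^T$. Consequently,

$$P_\Omega\sum_{j\in\Lambda}V_j\in\mathcal U(T). \tag{3.4}$$

**Theorem 3.1.** *Let $n=\min\{M,N\}$, $\tau\ge0$ and $R>0$, and define $\Gamma_k$ by (1.3).*

*(i) If $1\le k\le n/12-2$, then*

$$\frac{\Gamma_k}{36}\le\operatorname{err}_k\le4\Gamma_k.$$

*The lower bound holds for a mask that depends only on $M$ and $N$ and has at most two missing pixels in each row and column.*

*(ii) For every instance, $\mathcal E_{2(M+N)-1}$ contains a minimizer of $F_\tau$.*

*Proof.* The upper bound in (i) is Lemma 3.1. We prove the lower bound in four steps.

*Step 1: the instance.* Put $m=\lfloor n/6\rfloor$ and $L=2k+3$, so that $L\le m$. Take $q=\lfloor m/L\rfloor$ consecutive chains of length $L$.

Let $C_j^+$ be the row cell and $C_j^-$ the column cell. Use the next $2(m-1)$ columns for the cells $S_j^+$ and the next $2(m-1)$ rows for the cells $S_j^-$. All remaining indices are singletons. Write $p_j$ for the vector $p$ on the $j$th side cell of the rows or the columns. For $j\in\Lambda$, put

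$$u_j=\frac{b_j-a_{j+1}}{\sqrt2},\qquad v_j=\frac{b_j+a_{j+1}}{\sqrt2},\qquad K_j=v_jp_j^T+p_ju_j^T.$$

Let $s=R/\sqrt{2qL}$, let $c>0$ be a parameter, and define

$$X^\circ=\sum_{j\in\Lambda}(cK_j+sV_j),\qquad Y^\circ=\sum_{j\in\Lambda}K_j,\qquad B=P_\Omega(X^\circ+\tau Y^\circ).$$

The two terms of $K_j$ belong to the two classes in (c) with index $j$, and they vanish on the missing pixels. Thus $Y^\circ=P_\Omega Y^\circ$, and $B\in\mathcal U(T)$ by (3.4).

Since $V_j=u_ju_j^T+v_jv_j^T$, we have

$$cK_j+sV_j=(cp_j+su_j)u_j^T+v_j(cp_j+sv_j)^T.$$

The two left factors are orthogonal, and so are the two right factors. This matrix therefore has nuclear norm $2\sqrt{c^2+s^2}\le2c+s^2/c$, and its inner product with $K_j$ is $2c$. Different indices $j$ act on orthogonal subspaces. Hence (2.1) gives

$$\min F_\tau\le F^\circ+\frac{ms^2}c. \tag{3.5}$$

*Step 2: a lower estimate valid for every image.* Consider one chain, relabelled as $1,\dots,L$. For $\alpha_0,\dots,\alpha_L\in[-1,1]$, put

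$$G=-\frac{\alpha_0}2a_1a_1^T+\sum_{j=1}^{L-1}\alpha_ju_jv_j^T+\frac{\alpha_L}2b_Lb_L^T.$$

Let $Y$ be $Y^\circ$ plus one such matrix for each chain, with independent parameters. The matrix $K_j+\alpha_ju_jv_j^T$ has singular values $1,1,|\alpha_j|$ on its three-dimensional block. The vectors $a_1$ and $b_L$ are orthogonal to all these blocks. Hence $\|Y\|_{\rm op}\le1$. Furthermore, by orthogonality and (3.2),

$$\langle G,X^\circ\rangle=0,\qquad\|G\|^2\le\sum_{j=0}^L\alpha_j^2,\qquad P_\Omega^\perp G=\sum_{j=1}^L\frac{\alpha_j-\alpha_{j-1}}2D_j.$$

For a given $X$, set $\delta_j=\zeta_j(X)-\zeta_j(X^\circ)$ for $1\le j\le L$, and set $\delta_0=\delta_{L+1}=0$. Summation by parts gives

$$\langle P_\Omega^\perp G,X-X^\circ\rangle=\sum_{j=0}^L\alpha_j\frac{\delta_j-\delta_{j+1}}2.$$

Insert these relations into (2.2) and maximize over all parameters. We obtain

$$F_\tau(X)\ge F^\circ+\sum_{\text{chains}}\ \sum_{j=0}^Lh\Big(\frac{\delta_j-\delta_{j+1}}2\Big), \tag{3.6}$$

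where

$$h(x)=\max_{|\alpha|\le1}\Big(\alpha x-\frac\tau2\alpha^2\Big)\ge\frac12\min\Big\{\frac{x^2}\tau,|x|\Big\}.$$

The function $h$ is convex and even. For $\tau=0$ it is $|x|$.

*Step 3: admissibility.* Consider the sets $\{b_j,a_{j+1},p_j\}$ for $j\in\Lambda$, the sets $\{a_j\}$ for left endpoints $j$, and the sets $\{b_j\}$ for right endpoints $j$. Let $\mathcal V$ be the span of the images $xy^T$ with $x,y$ in one of these sets.

The space $\mathcal V$ contains $B$. It is invariant under $\operatorname{sgn}$, because it is a space of block diagonal matrices. By (3.2), every $X\in\mathcal V$ satisfies

$$P_\Omega^\perp X=2\sum_j\zeta_j(X)D_j\in\mathcal V,$$

where $j$ runs over all chains. Lemma 2.2 now yields a minimizer $X^*\in\mathcal V$.

Apply (3.5) and (3.6) to $X^*$ and let $c\to\infty$. All differences $\delta_j-\delta_{j+1}$ tend to zero, and hence so do all $\delta_j$. The value $\zeta_j(X^\circ)$ is $s$ at interior indices and $s/2$ at endpoints. Therefore

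$$\|P_\Omega^\perp X^*\|^2=2\sum_j\zeta_j(X^*)^2\longrightarrow qs^2(2L-3)<R^2.$$

So the instance is admissible for all large $c$.

*Step 4: the error after $k$ rounds.* Let $X\in\mathcal E_k$, and put $\ell=k+2=(L+1)/2$. The middle index $\ell$ of each chain is at distance $k+1$ from $T$. Thus $\delta_\ell=-s$ by (3.3).

Apply Jensen's inequality in (3.6), separately to the first $\ell$ and the last $\ell$ differences of each chain. Together with (3.5), this gives

$$F_\tau(X)-\min F_\tau\ge2q\ell\,h\Big(\frac s{2\ell}\Big)-\frac{ms^2}c\ge\min\Big\{\frac{qs^2}{4\tau\ell},\frac{qs}2\Big\}-\frac{ms^2}c.$$

We have $L<2\ell\le3(k+1)$ and $n<6(m+1)\le12qL$. It follows that

$$\frac{qs^2}{4\ell}=\frac{R^2}{8L\ell}>\frac{R^2}{36(k+1)^2},\qquad\frac{qs}2=\frac R2\sqrt{\frac q{2L}}>\frac{\sqrt nR}{2\sqrt{24}\,L}>\frac{\sqrt nR}{36(k+1)}.$$

These inequalities are strict and do not involve $c$. Taking $c$ large enough proves (i).

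For (ii), put $\nu=M+N$ and $\mathcal A_k=\operatorname{alg}(\mathcal E_k)$. By Lemma 2.3, $\mathcal A_k=\mathcal A_{k+1}$ for some $k\le2\nu-2$. Then

$$\mathcal A_k\subset\mathcal E_{k+1}\subset\mathcal A_{k+1}=\mathcal A_k.$$

Hence $\mathcal E_{k+1}$ is closed under both matrix and entrywise operations. The images in it satisfy the assumptions of Lemma 2.2, which completes the proof. □

**Corollary 3.1.** *Let $M=N=n\ge36$ and $0<\varepsilon<\Gamma_1/36$. The least $k$ with $\operatorname{err}_k\le\varepsilon$ equals*

$$\min\Big\{n,\ \frac R{\sqrt{\tau\varepsilon}},\ \frac{\sqrt nR}\varepsilon\Big\}$$

*up to absolute constant factors.*

*Proof.* Let $\kappa$ be the minimum of the last two terms; then $\kappa>2$. By Lemma 3.1 and Theorem 3.1(ii), it suffices to take $k+1\ge4\kappa$ or $k\ge4n$. By Theorem 3.1(i), $k=1$ does not suffice. Neither does any $k$ with $1\le k\le n/12-2$ and $k+1<\kappa/36$. □

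**Remark 3.1.** Part (ii) of the theorem is not a practical algorithm, since the work within a round is unrestricted. It shows that, for square images, no lower bound in this model can extend beyond $O(n)$ rounds, although there may be order $n^2$ unknown pixels.

## 4. Hard Instances in Gray-Scale Image Inpainting

The instances in Theorem 3.1 have signed entries, and their observed pixels may be much larger than the missing ones. We now show that ordinary pixel ranges also admit hard instances.

Let $M=N=n=4m$ with $m\ge3$, and use the mask (3.1). For a family of chains, define

$$U_j=b_ja_{j+1}^T+a_{j+1}b_j^T,\qquad B=P_\Omega\Big(\frac12J+\sum_{j\in\Lambda}\big(2U_j+\tfrac12V_j\big)\Big). \tag{4.1}$$

This image does not depend on $\tau$.

**Theorem 4.1.** *Let $0\le\tau\le1$, and let $B$ be given by (4.1).*

*(i) The observed pixels take values in $\{0,\frac38,\frac12,\frac58,1\}$. Problem (1.1) has a unique minimizer $X^\circ$, and all its entries lie in $[0,1]$.*

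*(ii) Suppose that $k\ge0$ and $L=2k+3\le m$, and that the family consists of $\lfloor m/L\rfloor$ chains of length $L$. Then every image $X\in\mathcal E_k$ satisfies*

$$F_\tau(X)-\min F_\tau\ge\frac n{72(2k+3)^2}.$$

*(iii) Suppose that the family is the single chain $\{1,\dots,m\}$ and that $k+1\le n/16$. Then, for every image $X\in\mathcal E_k$, the mean of $(X-X^\circ)^2$ over the missing pixels is at least $1/32$.*

*Proof.* We use a ladder without side cells. Let $C_j^+$ be the row cell for odd $j$ and the column cell for even $j$. Then $U_j\in\mathcal U(\emptyset)$, so $B\in\mathcal U(T)$ by (3.1) and (3.4). Thus (3.3) applies.

(i) Put $\gamma=\frac12-\frac\tau{n-2}$ and

$$X^\circ=\gamma J+\sum_{j\in\Lambda}\big((2-\tau)U_j+\tfrac12V_j\big),\qquad Y^\circ=\frac{1_\Omega}{n-2}+\sum_{j\in\Lambda}U_j.$$

Then $Y^\circ=P_\Omega Y^\circ$ and $B=P_\Omega(X^\circ+\tau Y^\circ)$. The nonzero entries of $U_j$, $a_ja_j^T$ and $b_jb_j^T$ are $\pm\frac14$, which gives the stated gray levels. The entries of $X^\circ$ are among $\gamma$, $\gamma\pm\frac18$, $\gamma\pm\frac14$ and $\gamma\pm\frac{2-\tau}4$. All of them lie in $[0,1]$.

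The matrix $Y^\circ$ is symmetric. By (3.1), it has

- eigenvalue $1$ on the constant vector;
- eigenvalues $\pm1$ on $\operatorname{span}\{b_j,a_{j+1}\}$ for $j\in\Lambda$;
- eigenvalues $0$ or $-2/(n-2)$ on the orthogonal complement of these spaces, which we call $E_0$.

On $\operatorname{span}\{b_j,a_{j+1}\}$, the eigenvalues of $X^\circ$ are $\frac12\pm(2-\tau)$. Hence $\|Y^\circ\|_{\rm op}=1$ and

$$\|X^\circ\|_*=\gamma n+2(2-\tau)|\Lambda|=\langle Y^\circ,X^\circ\rangle.$$

Lemma 2.1 with $Y=Y^\circ$ shows that $X^\circ$ is a minimizer and that $\min F_\tau=F^\circ$.

Let $X$ be any minimizer, and put $Z=X-X^\circ$. Equality must hold in both parts of (2.3) with $Y=Y^\circ$. The second part gives $P_\Omega Z=0$. The first says that $Y^\circ$ exchanges the left and right singular vectors of $X$ belonging to positive singular values. The same holds for $X^\circ$. Consequently, $Y^\circ Z$ is symmetric, and both $Z$ and $Z^T$ vanish on $E_0$.

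The space $E_0$ contains all $d_j$ and all $e_j-e_i$. Since $Z$ is supported on the tiles, $Ze_j$ and $Ze_i$ have disjoint supports for $i\neq j$, so both vanish. The same argument applies to $Z^T$. Each missing $2\times2$ square of $Z$ therefore has zero row and column sums. Thus $Z$ is symmetric, it commutes with $Y^\circ$, and its $j$th tile has the form

$$x_j(aa^T+bb^T)+y_j(ab^T+ba^T)$$

with scalars $x_j,y_j$. This tile vanishes as soon as $Za_j=0$.

If $j-1\notin\Lambda$, then $a_j\in E_0$, so $Za_j=0$. If $j-1\in\Lambda$, then $Za_j=ZY^\circ b_{j-1}=Y^\circ Zb_{j-1}$. Induction on $j$ gives $Z=0$.

(ii) Relabel one chain as $1,\dots,L$. Let $\eta_j=1$ for $j<k+2$ and $\eta_j=-1$ for $j\ge k+2$. For an angle $\omega$, put

$$G=\sin\omega\Big(-\eta_0a_1a_1^T+\sum_{j=1}^{L-1}\eta_j(b_jb_j^T-a_{j+1}a_{j+1}^T)+\eta_Lb_Lb_L^T\Big)-(1-\cos\omega)\sum_{j=1}^{L-1}U_j.$$

Let $Y$ be $Y^\circ$ plus one such matrix for each chain. On every plane $\operatorname{span}\{b_j,a_{j+1}\}$ with $j\in\Lambda$, the matrix $Y$ is a reflection. Hence $\|Y\|_{\rm op}\le1$. Moreover,

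$$\langle G,X^\circ\rangle=-2(2-\tau)(L-1)(1-\cos\omega),\qquad P_\Omega^\perp G=-2\sin\omega\,D_{k+2},$$

$$\|G\|^2=4(L-1)(1-\cos\omega)+2\sin^2\omega\le4L(1-\cos\omega).$$

We have $\zeta_{k+2}(X^\circ)=\frac12$, whereas $\zeta_{k+2}(X)=0$ by (3.3). Each chain therefore contributes at least $\sin\omega-4L(1-\cos\omega)$ to the right side of (2.2). The maximum of this expression is

$$\sqrt{1+16L^2}-4L\ge\frac1{9L}.$$

There are at least $m/(2L)=n/(8L)$ chains, which proves (ii).

(iii) At least $m-2(k+1)\ge m/2$ indices lie outside $T_k$. In each corresponding tile, $X$ is constant on the eight missing pixels. On the same pixels, $X^\circ$ takes each of the values $\gamma\pm\frac14$ four times. Each such tile contributes at least $\frac12$ to the squared error. Dividing $m/4$ by the number $8m$ of missing pixels proves (iii). □

Since $X^\circ\in[0,1]^{n\times n}$, Theorem 4.1 remains true when this box is added as a constraint. For fixed $\tau\in(0,1]$, the order in (ii) is optimal. Indeed, Lemma 3.1 gives error at most $4n/(\tau(k+1)^2)$ for every instance with this mask that has a minimizer with entries in $[0,1]$.

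Part (iii) concerns a single image and does not depend on which objective a method was designed to minimize. For $\tau=0$, nuclear norm minimization recovers the full image inside the parentheses in (4.1) exactly. Nevertheless, for $k\le n/16-1$, every method with $k$ rounds has a peak signal-to-noise ratio below $15.1$ dB on the missing pixels.

These instances are not degenerate. The multiplicity of the singular value $1$ of $Y^\circ$ equals the rank of $X^\circ$, so strict complementarity holds. For $\tau>0$, the error bound of Zhou and So [14] applies, and the forward-backward method eventually converges linearly.

## 5. Conclusion

We determined, up to absolute constants, the worst-case number of rounds needed for nuclear norm inpainting of square images by spectral and entrywise operations. The result covers every regularization parameter, including exact matrix completion. Within this class, no choice of relaxation, inertia, stepsize or memory improves on the order of inertial Soft-Impute during the first $n/12-2$ rounds. The hard instances use a structured mask, and the proof does not cover methods that inject random matrices or use pixel adjacency. The optimal rates for random masks and for those wider classes of methods are not settled here.
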